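\documentclass[10pt,a4paper]{amsart}
\usepackage{amsmath,amsfonts,amssymb}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}{Lemma}[section]
\theoremstyle{remark}
\newtheorem{Remark}{Remark}[section]

\begin{document}

\title[Biorthogonal families under asymptotic gap conditions]
{An elementary proof of the estimates for biorthogonal families under asymptotic gap conditions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Let $(\lambda_n)$ be an increasing sequence of nonnegative numbers whose square roots satisfy a global gap condition, and a better one from some rank on. Cannarsa, Martinez and Vancostenoble obtained explicit upper and lower bounds for families biorthogonal to $(e^{\lambda_n t})$ in $L^2(0,T)$. We give short real-variable proofs of both results. For the upper bound, we remove the exponentials one at a time by two-point difference operators whose steps add up to less than $T$. No entire function, mollifier or time iteration is needed. The lower bound follows from Rolle's theorem, in a form which implies the original one once a misprinted factor is deleted from the latter.
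\end{abstract}

\maketitle

\section{Introduction}

\subsection{Presentation of the subject}

The moment method of Fattorini and Russell \cite{FR1,FR2} reduces many parabolic control problems to the following one. Given $T>0$ and $0\le\lambda_1<\lambda_2<\cdots$, find functions $\sigma_m\in L^2(0,T)$ such that
\begin{equation}\label{bio}
\forall m,n\ge1,\qquad \int_0^T\sigma_m(t)\,e^{\lambda_nt}\,dt=\delta_{mn},
\end{equation}
and estimate their norms. Such a family is called biorthogonal to $(e^{\lambda_nt})_{n\ge1}$.

Cannarsa, Martinez and Vancostenoble \cite{CMV} studied this question when the gaps $\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}$ satisfy
\begin{itemize}
\item a global condition: they all lie in $[\gamma_{\min},\gamma_{\max}]$, with $\gamma_{\min}>0$;
\item an asymptotic condition: from some rank on, they lie in a smaller interval $[\gamma^*_{\min},\gamma^*_{\max}]$.
\end{itemize}
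They showed that the exponential blow-up of $\|\sigma_m\|$ as $T\to0$ is governed by the asymptotic gaps, and they quantified the effect of the first terms of the sequence. The purpose of this note is to prove their two theorems by elementary means.

\subsection{The context}

The following works are the closest to ours.
\begin{itemize}
\item The usual route to explicit upper bounds goes through entire functions. One forms an infinite product vanishing at the prescribed points, multiplies it by a mollifier, and applies the Paley--Wiener theorem. See Seidman--Avdonin--Ivanov \cite{SAI}, Tenenbaum--Tucsnak \cite{TT} and Lissy \cite{Lissy}. This is the method of \cite{CMV}, where the product is estimated through a case analysis of the counting function.
\item The known lower bounds of \cite{CMV} extend an argument of G\"uichal \cite{Gui}, based on a sum of exponentials that vanishes to high order at the origin.
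\item Gonz\'alez-Burgos and Ouaili \cite{GBO} later obtained upper and lower bounds for complex sequences without a gap condition. A systematic account of the moment method is given by Boyer \cite{Boyer}.
\item For $\lambda_n=n^2$, Marbach \cite[Sections 1.3 and 2.6]{Mar} presents an elementary approach to the control cost. Finitely many modes are treated by sampling at equally spaced times and using Gautschi's bound \cite{Gau} for inverse Vandermonde matrices. A Lebeau--Robbiano iteration then takes care of the full system.
\end{itemize}

\subsection{Motivations and main results of this paper}

Our upper bound rests on one observation. For $a>0$ and real $\omega\ne0$, the operator
\begin{equation}\label{op}
g\longmapsto\frac{e^{a\omega}g(\cdot)-g(\cdot+a)}{e^{a\omega}-1}
\end{equation}
fixes the constants and annihilates $e^{\omega t}$. It shortens the time interval by $a$, and it multiplies the $L^2$ norm by at most $\coth(a|\omega|/2)$. We use one such operator for each unwanted exponential, with the step
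\[
a=\frac1{|\omega|}\ln\Bigl(1+\frac{|\omega|}R\Bigr),\qquad\text{so that}\qquad
\coth\frac{a|\omega|}2=1+\frac{2R}{|\omega|}.
\]
Under the gap conditions, the sum of the steps and the product of the losses both converge. A suitable choice of the single parameter $R$ then gives the upper bound of \cite{CMV}, with its full dependence on the parameters (Theorem \ref{thm-up}).

Annihilating exponentials by differences is an old idea. It underlies Prony's method and input shaping \cite{SS}, and Haraux \cite{Har} removes one frequency at a time by an averaged operator of this kind. With equal steps, \eqref{op} leads to products like those in \cite{Gau,Mar}. Summable steps are also classical: the mollifier of \cite{CMV} is the Fourier transform of an infinite convolution of two-point measures. What we have not found in the literature is the choice above, in which each step and each pair of weights is adapted to one exponent. It lets the same factors do the work of the infinite product and of the mollifier.

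For the lower bound (Theorem \ref{thm-low}) we keep G\"uichal's idea, in the dual form of a divided difference. The simplification is to use a single order of differentiation, close to $1/(T(\gamma^*_{\max})^2)$, together with the crude bound $|\lambda_k-\lambda_m|\le\max\{\lambda_k,\lambda_m\}$. The resulting estimate has a shorter expression than that of \cite{CMV}, and its power of $T$ does not depend on $m$.

\subsection{Plan of the paper}

Section \ref{s-res} contains the statements. The upper bound is proved in Section \ref{s-up} and the lower bound in Section \ref{s-low}. The proofs use only calculus and the Riesz representation theorem.

\section{Setting of the problem and main results}\label{s-res}

Throughout, $T>0$ and $0\le\lambda_1<\lambda_2<\cdots$. We write $\|\cdot\|$ for the norm of $L^2(0,T)$ and $x!$ for $\Gamma(x+1)$. The letter $C$ denotes universal constants. Functions are real-valued, which is no restriction since \eqref{bio} passes to real parts. References to \cite{CMV} follow the arXiv version of June 2017.

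\subsection{Existence of a biorthogonal family and upper bounds}

\begin{Theorem}\label{thm-up}
Assume that, for some $0<\gamma_{\min}\le\gamma^*_{\min}$ and some integer $N^*\ge1$,
\begin{equation}\label{gap-min}
\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\ge
\begin{cases}\gamma_{\min}&\text{for all }n\ge1,\\
\gamma^*_{\min}&\text{for all }n\ge N^*.\end{cases}
\end{equation}
Set
\[
M^*:=\Bigl(1-\frac{\gamma_{\min}}{\gamma^*_{\min}}\Bigr)(N^*-1),\qquad
T':=\min\Bigl\{T,\frac1{(\gamma^*_{\min})^2}\Bigr\}.
\]
Then there is a family $(\sigma_m)_{m\ge1}$ satisfying \eqref{bio} such that, whenever $\lambda_m>0$,
\begin{equation}\label{up}
\|\sigma_m\|^2\le e^{-2\lambda_mT}\,
e^{\frac{C}{T(\gamma^*_{\min})^2}}\,
e^{C\frac{\sqrt{\lambda_m}}{\gamma^*_{\min}}}\,B^*,
\end{equation}
where
\[
B^*=C\Bigl(1+\frac{(8M^*)!}{(\lambda_m(\gamma^*_{\min}T')^2)^{4M^*}}\Bigr)
e^{CM^*}e^{\frac{C\lambda_{N^*}}{\gamma_{\min}\sqrt{\lambda_m}}}
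\Bigl(\frac1{(T')^{3/2}}+\frac1{(\gamma^*_{\min}T')^2}\Bigr).
\]
\end{Theorem}

\begin{Remark}
This is \cite[Theorem 2.1]{CMV}, whose two cases are the two possible values of $T'$. If $\lambda_1=0$, then $B^*$ is infinite or undefined for $m=1$, here as in \cite{CMV}. Lemma \ref{lem-fam} gives a finite bound in that case too.
\end{Remark}

\subsection{General lower bounds}

Assume now that, for some $0<\gamma^*_{\max}\le\gamma_{\max}$ and some integer $N_*\ge1$,
\begin{equation}\label{gap-max}
\sqrt{\lambda_{n+1}}-\sqrt{\lambda_n}\le
\begin{cases}\gamma_{\max}&\text{for all }n\ge1,\\
\gamma^*_{\max}&\text{for all }n\ge N_*.\end{cases}
\end{equation}
Set
\[
r:=\frac{\gamma_{\max}}{\gamma^*_{\max}},\qquad X:=T(\gamma^*_{\max})^2,\qquad
\kappa:=\Bigl\lfloor\frac{2\sqrt{\lambda_1}}{\gamma^*_{\max}}+2(r-1)(N_*-1)\Bigr\rfloor+3 .
\]

\begin{Theorem}\label{thm-low}
Under \eqref{gap-max}, every family satisfying \eqref{bio} obeys, for all $m\ge1$,
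\begin{equation}\label{low}
\|\sigma_m\|^2\ge e^{-2\lambda_mT}\,e^{\frac2{T(\gamma^*_{\max})^2}}\,b^2,\qquad
b:=e^{-2m}\sqrt{\frac{1+T\lambda_1}T}\Bigl(\frac X{1+X}\Bigr)^{\kappa}.
\end{equation}
Moreover $b\ge b^*$, where $b^*$ is defined in \eqref{bstar} below with $c_u=e^{-28}$.
\end{Theorem}

Here $b^*$ is the coefficient in \cite[Theorem 2.2 and Lemma 4.4]{CMV}, where $c_u$ is an unspecified universal constant (see also Remark \ref{rem-mis}). To write it out, put $N=N_*$ and
\[
a=\Bigl\lfloor\frac{2\sqrt{\lambda_1}}{\gamma_{\max}}\Bigr\rfloor+1,\qquad
p=\Bigl\lfloor\frac{2\sqrt{\lambda_1}}{\gamma^*_{\max}}+r(N+m)\Bigr\rfloor+1,\qquad
q=\lfloor r(N-m)\rfloor+1 .
\]
The integers $K_*$ and $K'_*$ of \cite{CMV} are $p-N+1$ and $q-N+1$. Then
\begin{equation}\label{bstar}
b^*=c_u\,D\,\sqrt{\frac{1+T\lambda_1}T}\;\frac{X^E}{(1+X)^{E+\max\{m,N\}+1}},
\end{equation}
where
\begin{itemize}
\item for $m\le N$, $E=p+q-2N+4$ and
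\[
D=\frac{p!\,q!}{(p+q-N+5)!}\cdot\frac{r^{-2(N-1)}}{(m-1)!\,(N-m)!}
\prod_{i=1,\,i\ne m}^N\frac1{a+m+i};
\]
\item for $m>N$, $E=p-N+3$ and
\[
D=\frac{p!\,(p+m-N)}{(p+m-N+4)!}\cdot\frac{r^{-2N}}{(m-1)!}\prod_{i=1}^N\frac1{a+m+i}.
\]
\end{itemize}

\begin{Remark}\label{rem-mis}
For $m\le N_*$, the formula printed in \cite[Lemma 4.4]{CMV} contains an extra factor $(\gamma^*_{\max})^{2(N_*-1)}$, which we have omitted. It is a misprint: the proof in \cite{CMV} does not produce it, and it cannot be correct when $N_*\ge2$. Indeed, replace $\lambda_n$, $T$, $\sigma_m(t)$ by $s^2\lambda_n$, $T/s^2$, $s^2\sigma_m(s^2t)$. This preserves \eqref{bio} and the exponential factors in \eqref{low}, and multiplies the gaps, $\|\sigma_m\|$ and \eqref{bstar} by $s$. With the extra factor, the inequality would fail as $s\to\infty$.
\end{Remark}

\section{Proof of Theorem \ref{thm-up}}\label{s-up}

\subsection{The general strategy}

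Fix $m$, and suppose that every finite sum $f(t)=\sum_kc_ke^{\lambda_kt}$ satisfies
\begin{equation}\label{dual}
|c_m|\le K_m\|f\|.
\end{equation}
Then $f\mapsto c_m$ extends to a linear form of norm at most $K_m$ on the closed span of the exponentials. Its Riesz representative $\sigma_m$ satisfies \eqref{bio} and $\|\sigma_m\|\le K_m$. It is therefore enough to prove \eqref{dual} with a good constant.

In this section we abbreviate
\[
\gamma=\gamma_{\min},\quad\gamma_*=\gamma^*_{\min},\quad N=N^*,\quad M=M^*,\quad
y=\frac1{T\gamma_*^2},\quad d_k=|\lambda_k-\lambda_m|.
\]

\subsection{Removing the exponentials one at a time}

For $R>0$ and $d>0$, let
\[
\ell(d):=\frac1d\ln\Bigl(1+\frac dR\Bigr).
\]
By concavity of the logarithm, $\ell$ is decreasing and $\ell\le1/R$.

\begin{Lemma}\label{lem-key}
Let $g(t)=c+\sum_{j=1}^nc_je^{\omega_jt}$, where the $\omega_j$ are real and nonzero. If $I$ is a bounded interval of length at least $\frac1R+\sum_{j=1}^n\ell(|\omega_j|)$, then
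\[
|c|\le\sqrt R\;\prod_{j=1}^n\Bigl(1+\frac{2R}{|\omega_j|}\Bigr)\,\|g\|_{L^2(I)}.
\]
\end{Lemma}

\begin{proof}
We use induction on $n$, the case $n=0$ being clear. Let $I=(u,v)$, $\omega=\omega_n$, $a=\ell(|\omega|)$ and
\[
\tilde g(t):=\frac{e^{a\omega}g(t)-g(t+a)}{e^{a\omega}-1}.
\]
Then $\tilde g$ is the sum of the same constant $c$ and of a combination of $e^{\omega_1t},\dots,e^{\omega_{n-1}t}$. Since $e^{a|\omega|}=1+|\omega|/R$, the triangle inequality gives
\[
\|\tilde g\|_{L^2(u,v-a)}\le\frac{e^{a|\omega|}+1}{e^{a|\omega|}-1}\,\|g\|_{L^2(I)}
=\Bigl(1+\frac{2R}{|\omega|}\Bigr)\|g\|_{L^2(I)}.
\]
Apply the induction hypothesis to $\tilde g$ on $(u,v-a)$.
\end{proof}

\subsection{The resulting biorthogonal family}

We choose
\begin{equation}\label{defR}
R:=\lambda_m+\frac{2N}T+\Bigl(\frac{4\pi}{\gamma_*T}\Bigr)^2,\qquad\rho:=\frac{\sqrt R}{\gamma_*}.
\end{equation}
We also split the indices $k\ne m$ into the two sets
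\[
J:=\{1,\dots,N\}\setminus\{\min\{m,N\}\},\qquad
G:=\{N,N+1,\dots\}\setminus\{\max\{m,N\}\}.
\]
Note that $J$ has $N-1$ elements.

\begin{Lemma}\label{lem-fam}
Under \eqref{gap-min}, there is a family satisfying \eqref{bio} such that, for all $m\ge1$,
\[
\|\sigma_m\|\le\gamma_*\,e^{-\lambda_mT}\,e^{N+17\rho}\,\Pi,\qquad
\Pi:=\prod_{k\in J}\Bigl(1+\frac{2R}{d_k}\Bigr).
\]
\end{Lemma}

\begin{proof}
Let $\nu=\max\{m,N\}$. For $k\in G$ we have
\[
d_k\ge(\sqrt{\lambda_k}-\sqrt{\lambda_m})^2\ge(\sqrt{\lambda_k}-\sqrt{\lambda_\nu})^2\ge\gamma_*^2(k-\nu)^2.
\]
Hence $\sum_{k\in G}\varphi(d_k)\le2\int_0^\infty\varphi(\gamma_*^2x^2)\,dx$ for every decreasing $\varphi\ge0$. An integration by parts shows that
\[
\int_0^\infty\frac{\ln(1+x^2)}{x^2}\,dx=\int_0^\infty\ln\Bigl(1+\frac1{x^2}\Bigr)dx=\pi,
\]
and therefore
\[
\sum_{k\in G}\ell(d_k)\le\frac{2\pi\rho}R,\qquad
\sum_{k\in G}\ln\Bigl(1+\frac{2R}{d_k}\Bigr)\le2\sqrt2\,\pi\rho.
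\]
Using $\ell\le1/R$ on $J$, and then \eqref{defR}, we obtain
\[
\frac1R+\sum_{k\ne m}\ell(d_k)\le\tau:=\frac NR+\frac{2\pi\rho}R\le\frac T2+\frac T2=T.
\]
So Lemma \ref{lem-key} applies to $g(t)=e^{-\lambda_mt}f(t)$ on $I=(T-\tau,T)\subset(0,T)$, for any finite sum $f(t)=\sum_kc_ke^{\lambda_kt}$. It gives
\[
|c_m|\le\sqrt R\;e^{2\sqrt2\pi\rho}\,\Pi\;e^{-\lambda_m(T-\tau)}\|f\|.
\]
Finally, $\lambda_m\tau\le R\tau=N+2\pi\rho$ and $\sqrt R=\gamma_*\rho\le\gamma_*e^\rho$. As $1+2\pi+2\sqrt2\pi<17$, this is \eqref{dual} with the required constant.
\end{proof}

\subsection{The cost of the first terms}

\begin{Lemma}\label{lem-first}
Suppose that $\lambda_m>0$, and let $A:=\lambda_N/(\gamma\sqrt{\lambda_m})$. The family of Lemma \ref{lem-fam} satisfies
\begin{equation}\label{up2}
\|\sigma_m\|^2\le\gamma_*^2\,e^{-2\lambda_mT}\Bigl(1+\frac{2N}{\lambda_mT}\Bigr)^{2(N-1)}
\exp\Bigl[C\Bigl(N+y+\frac{\sqrt{\lambda_m}}{\gamma_*}+A\Bigr)\Bigr].
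\end{equation}
\end{Lemma}

\begin{proof}
For $k\in J$ we have $\lambda_m\le d_k+\lambda_N$ and $d_k\ge\gamma|k-m|\sqrt{\lambda_m}$. Since $R\ge\lambda_m$,
\[
1+\frac{2R}{d_k}\le\frac{2R}{\lambda_m}\Bigl(1+\frac{\lambda_m}{d_k}\Bigr)
\le\frac{2R}{\lambda_m}\Bigl(2+\frac A{|k-m|}\Bigr)
\le\frac{6R}{\lambda_m}\max\Bigl\{1,\frac A{|k-m|}\Bigr\}.
\]
Each value of $|k-m|$ occurs at most twice, and
$\prod_{j\ge1}\max\{1,A/j\}=A^{\lfloor A\rfloor}/\lfloor A\rfloor!\le e^A$.
Thus $\Pi\le(6R/\lambda_m)^{N-1}e^{2A}$. By \eqref{defR},
\[
\frac R{\lambda_m}\le\Bigl(1+\frac{2N}{\lambda_mT}\Bigr)\Bigl(1+\frac{8\pi^2y}N\Bigr),\qquad
\rho\le\frac{\sqrt{\lambda_m}}{\gamma_*}+\sqrt{2Ny}+4\pi y .
\]
Insert these bounds in Lemma \ref{lem-fam}, and use $(1+8\pi^2y/N)^{N-1}\le e^{8\pi^2y}$ and $\sqrt{2Ny}\le N+y$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm-up}]
It remains to pass from $N$ to $M$ in \eqref{up2}. The prefactor is harmless, because $\gamma_*^2\le(\gamma_*T')^{-2}$.

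If $N=1$ or $\gamma>\gamma_*/2$, all the gaps are at least $\gamma_*/2$. We apply Lemma \ref{lem-first} with $(\gamma,\gamma_*,N)$ replaced by $(\gamma_*/2,\gamma_*/2,1)$. Then $A\le2\sqrt{\lambda_m}/\gamma_*$, and \eqref{up} follows.

Otherwise $2\le N\le2(N-1)\le4M$. Let $x=1/(\lambda_m(\gamma_*T')^2)$, so that $1/(\lambda_mT)\le x$. Since $s!\ge\int_s^\infty t^se^{-t}\,dt\ge s^se^{-s}$, we have $(8M)^{4M}\le(8M)^{8M}\le e^{8M}(8M)!$. Hence
\[
\Bigl(1+\frac{2N}{\lambda_mT}\Bigr)^{2(N-1)}\le(1+8Mx)^{4M}\le(2e^2)^{4M}\bigl(1+(8M)!\,x^{4M}\bigr).
\]
Together with $e^{CN}\le e^{4CM}$, this turns \eqref{up2} into \eqref{up}.
\end{proof}

\section{Proof of Theorem \ref{thm-low}}\label{s-low}

In this section $\gamma_*=\gamma^*_{\max}$, $N=N_*$, $y=1/X$ and $d_k=|\lambda_k-\lambda_m|$. Given a family satisfying \eqref{bio}, we set
\[
S:=e^{\lambda_mT}\sqrt{\frac T{1+T\lambda_1}}\;\|\sigma_m\|.
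\]
With this notation, \eqref{low} reads
\begin{equation}\label{low2}
S\ge e^{y-2m}(1+y)^{-\kappa}.
\end{equation}

\subsection{A lower bound for any biorthogonal family}

\begin{Lemma}\label{lem-rolle}
We have $S\ge1$ and, for every integer $n\ge m$,
\[
S\ge\frac{n!}{T^n}\prod_{k=1,\,k\ne m}^{n+1}\frac1{d_k}.
\]
\end{Lemma}

\begin{proof}
The function $F(x):=e^{\lambda_mT}\int_0^T\sigma_m(t)e^{-x(T-t)}\,dt$ satisfies $F(\lambda_k)=\delta_{mk}$. Since
\[
\int_0^Te^{-2\lambda_1s}\,ds\le\int_0^T\frac{ds}{(1+\lambda_1s)^2}=\frac T{1+T\lambda_1},
\]
the Cauchy--Schwarz inequality gives $|F^{(n)}(x)|\le ST^n$ for all $x\ge\lambda_1$ and $n\ge0$. In particular $1=F(\lambda_m)\le S$.

For $n\ge m$, the function $F$ agrees at $\lambda_1,\dots,\lambda_{n+1}$ with the polynomial
\[
P(x)=\prod_{k=1,\,k\ne m}^{n+1}\frac{x-\lambda_k}{\lambda_m-\lambda_k}.
\]
By Rolle's theorem, $F^{(n)}(\xi)=P^{(n)}(\xi)$ for some $\xi\ge\lambda_1$, and $|P^{(n)}|=n!/\prod d_k$.
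\end{proof}

\subsection{Estimate under the two gap conditions}

We prove \eqref{low2}. If $y<m$, it follows from $S\ge1$. Assume that $y\ge m$, and take $n=\lfloor y\rfloor\ge m$.

Let $h=(\kappa-1)/2\ge1$. By \eqref{gap-max} and the definition of $\kappa$,
\[
\sqrt{\lambda_k}\le\sqrt{\lambda_1}+(k-1)\gamma_*+(N-1)(r-1)\gamma_*\le\gamma_*(k-1+h).
\]
We use $d_k\le\lambda_m$ for $k<m$ and $d_k\le\lambda_k$ for $k>m$. With $l=m-1$, this gives
\[
\prod_{k=1,\,k\ne m}^{n+1}d_k\le\gamma_*^{2n}(l+h)^{2l}\prod_{j=l+1}^n(j+h)^2
\le\gamma_*^{2n}e^{2l}\prod_{j=1}^n(j+h)^2,
\]
because $\prod_{j=1}^l\frac{l+h}{j+h}\le\frac{l^l}{l!}\le e^l$. Bernoulli's inequality $1+h/j\le(1+1/j)^h$ yields $\prod_{j=1}^n(j+h)\le n!\,(1+n)^h$. Hence, by Lemma \ref{lem-rolle},
\[
S\ge e^{2-2m}\,\frac{y^n}{n!}\,(1+y)^{1-\kappa}.
\]
Finally, $n!\le n^{n+1}e^{1-n}$ gives $y^n/n!\ge e^{n-1}/n\ge e^{y-2}/(1+y)$. This proves \eqref{low2}, and so \eqref{low}.

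\subsection{Comparison with the coefficient $b^*$}

To obtain $b\ge b^*$, it suffices to check that $E\ge\kappa$ and $e^{2m}D\le e^{28}$.

The number $2\sqrt{\lambda_1}/\gamma_*+2rN$ is less than $p+q$ when $m\le N$, and less than $p$ when $m>N$. In both cases
\[
E\ge\frac{2\sqrt{\lambda_1}}{\gamma_*}+2N(r-1)+3\ge\kappa.
\]

We turn to $D$. If $m>N$, then clearly $D\le1/(m-1)!$. If $m\le N$, we have $N<p\le r(a+m+N+1)$ and
\[
\frac{p!\,q!}{(p+q-N+5)!}\le\frac{p!}{(p-N+1)!}\le p^{N-1}.
\]
It follows that
\[
(m-1)!\,(N-m)!\,D\le\prod_{i=1}^{N-1}\frac{a+m+N+1}{a+m+i}\le\frac{(N+1)^{N-1}}{(N-1)!}\le e^{N+1}.
\]
As $e^{N-m}/(N-m)!\le e^e\le e^3$, we get $D\le e^{m+4}/(m-1)!$. This last bound thus holds for every $m$, and
\[
e^{2m}D\le e^7\,\frac{(e^3)^{m-1}}{(m-1)!}\le e^{7+e^3}<e^{28}.
\]
The proof of Theorem \ref{thm-low} is complete. \qed

\end{document}
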